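# ALMOST-SURE BLOCKWISE BOOTSTRAP FOR THE EMPIRICAL PROCESS UNDER SUMMABLE STRONG MIXING

Claude

*Autonomous unpublished manuscript*

We study Künsch's blockwise bootstrap for the empirical process of a stationary sequence of $p$-dimensional random vectors with summable strong-mixing coefficients. The dimension and the marginal distribution are arbitrary. Suppose that the limiting Gaussian process is not identically zero and that the block length $l(n)$ tends to infinity. We show that the bootstrapped process converges to this limit almost surely, in the supremum norm, if and only if $l(n)$ satisfies a series condition which does not involve the law of the data. The condition holds if $l(n)=o(n/\log\log n)$, and it is equivalent to this bound when $n/l(n)$ has the order of a nondecreasing sequence.

Under the series condition, one null set serves for all shorter block lengths that tend to infinity. An example shows that summability cannot be replaced by a nonsummable bound on the mixing rate, even when the empirical process itself converges.

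*AMS subject classifications.* Primary 62G09; secondary 60F15, 60F17, 62M10.

*Key words and phrases.* Block length, bootstrap, empirical process, Mallows metric, strong consistency, strong-mixing sequences.

**1. Introduction.** The blockwise bootstrap of Künsch (1989) and Liu and Singh (1992) resamples stretches of $l$ consecutive observations from a stationary series of length $n$. Many of its applications rest on its validity for the empirical process. We ask how much dependence, and how long a block, this validity tolerates if it is to hold along almost every sample path.

Bühlmann (1994) proved almost-sure convergence in dimension $p$ for continuous marginals, assuming
$$\sum_i (i+1)^{8p+7}\alpha^{1/2}(i)<\infty,\qquad l\to\infty,\qquad l=O(n^{1/2-\varepsilon}).$$
Naik-Nimbalkar and Rajarshi (1994) treated $p=1$ with shorter blocks. Still for $p=1$, Peligrad (1998) weakened the mixing assumption to $\sum_{i>n}\alpha(i)=O(n^{-\gamma})$ for some $\gamma>0$. Her block lengths lie between $n^h$ and $n^{1/3-a}$, with $h,a>0$, and are constant on dyadic ranges of $n$. These are the closest almost-sure results known to us.

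Other index classes are considered by Bühlmann (1995), Radulović (1996, 1998) and Radulović and Wegkamp (2018). Dehling, Sharipov and Wendler (2015) obtain almost-sure results for nonoverlapping blocks in a Hilbert norm. For the empirical process without resampling, weak convergence is known under $\alpha(n)=O(n^{-a})$, $a>1$ [Rio (2017), Bücher (2015)]. Dedecker, Kroll, Merlevède and Wendler (2026) cover bracketing classes under geometric mixing.

We assume only $\sum\alpha(i)<\infty$, in any dimension and without continuity of the marginals. Theorem 1 gives almost-sure convergence for block lengths that tend to infinity and satisfy a series condition. This includes every such $l=o(n/\log\log n)$. Theorem 2 shows that the series condition is necessary for each sequence with summable mixing coefficients and a nonzero limit. Theorem 3 shows that no nonsummable mixing rate suffices.

The proof has two parts. First we obtain strong laws for the block sums, uniformly in the block length, for any seminorm in which the partial sums have mean $O(\sqrt n)$. The main device is a version, for mixing sequences, of the stopping argument of Hoffmann-Jørgensen (1974). Then we construct such a norm which is strong enough to control sums of resampled blocks in the supremum norm. It interpolates between the supremum and total variation norms, following an idea of Pisier and Xu (1987). To bound it we combine the adaptive truncation of Ossiander (1987) and Doukhan, Massart and Rio (1995) with the Hilbert space covariance inequality of Dehling and Philipp (1982). Weak convergence of the empirical process itself, which we need under our mixing condition, is obtained on the way.

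**2. Preliminaries and results.** Let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^p$ with distribution function $F$. Put
$$\alpha(n)=\sup\{|P[A\cap B]-P[A]P[B]|:\ A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge n)\}.$$
Our mixing condition is
$$\sum_{n\ge1}\alpha(n)<\infty.\tag{1}$$
Since $\alpha$ is nonincreasing, (1) gives $\alpha(n)\le C/n$ and $\sum_s2^s\alpha(2^s)<\infty$.

Let $F_n$ be the empirical distribution function and $W_n=\sqrt n(F_n-F)$. Let $W$ be the centered Gaussian process with
$$E[W(s)W(t)]=\sum_{i\in\mathbb Z}\operatorname{Cov}(1_{[X_0\le s]},1_{[X_i\le t]}).$$
Lemma 11 shows that under (1) it has a tight version in $\ell^\infty(\mathbb R^p)$, which we use, and that $W_n\Rightarrow W$.

An interval is a set $(a,b]$ of consecutive integers. Given $1\le l\le n$, put $k=\lfloor n/l\rfloor$. Draw $B_1^*,\dots,B_{k+1}^*$ independently and uniformly from the intervals $(j,j+l]$, $0\le j\le n-l$, and shorten $B^*_{k+1}$ to its first $n-kl$ points. Let $F^*_{n,l}$ be the empirical distribution function of the $n$ observations selected in this way, and set
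$$W^*_{n,l}=\sqrt n\,(F^*_{n,l}-E^*F^*_{n,l}).$$
Here $P^*$ and $E^*$ are conditional on the data.

We compare the conditional law of $W^*_{n,l}$ with the law of $W$ in the Mallows metric
$$d_2(U,V)=\inf\,(E\|U-V\|_\infty^2)^{1/2},$$
the infimum being over all couplings. Convergence in $d_2$ implies weak convergence in the supremum norm, and hence in the Skorohod $J_1$-topology.

For a sequence of block lengths $1\le l(n)\le n$, let
$$\kappa_m=\min\{n/l(n):\ 2^{m-1}<n\le2^m\}.$$
Our condition on the block length is
$$\sum_{m\ge1}\exp(-c\kappa_m)<\infty\quad\text{for every }c>0.\tag{2}$$

THEOREM 1. *Assume (1) and (2). With probability one, for every sequence of integers $l'(n)\le l(n)$ with $l'(n)\to\infty$,*
$$d_2(W^*_{n,l'(n)},W)\to0.$$
*In particular, if $l(n)\to\infty$, then $W^*_{n,l(n)}\Rightarrow W$ almost surely.*

COROLLARY 1. *Theorem 1 also holds with $\sqrt n(F^*_{n,l}-F_n)$ in place of $W^*_{n,l}$.*

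THEOREM 2. *Assume (1), and let $t$ satisfy $\operatorname{Var}W(t)>0$. If (2) fails, then with probability one the conditional law of $W^*_{n,l(n)}(t)$ does not converge to the law of $W(t)$.*

THEOREM 3. *Let $a(n)>0$ be nonincreasing with $\sum a(n)=\infty$. There is a stationary strong-mixing sequence with values $\pm1$ and $\alpha(n)\le a(n)$ with the following properties. The process $W_n$ converges weakly to a nonzero Gaussian process. For $l=\lfloor\sqrt n\rfloor$, with probability one, the conditional law of $W^*_{n,l}(0)$ converges to no normal law.*

REMARK 1. If $l(n)=o(n/\log\log n)$, then $\kappa_m/\log m\to\infty$, so (2) holds. Conversely, suppose that $n/l(n)$ lies between two constant multiples of a nondecreasing sequence $\lambda(n)$. Then (2) gives $m\exp(-c\lambda(2^m))\to0$ for all $c>0$, and so $l(n)=o(n/\log\log n)$.

REMARK 2. The null set in Theorem 1 does not depend on $l'$, so $l'$ may be chosen from the data. The theorem also yields convergence in probability whenever $l(n)\to\infty$ and $l(n)=o(n)$. Indeed, every subsequence has a further one with $n_j/l(n_j)\ge j$, and (2) holds once $l(n)$ is replaced by $\lceil\sqrt n\rceil$ off this subsequence.

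We reduce the proofs to uniform marginals. With i.i.d. uniform variables $V_{ij}$, independent of the data, put
$$Y_{ij}=F^{(j)}(X_{ij}-)+V_{ij}\{F^{(j)}(X_{ij})-F^{(j)}(X_{ij}-)\},$$
where $F^{(j)}$ is the $j$th marginal of $F$. The vectors $Y_i$ are stationary, their law $G$ has uniform marginals, and their mixing coefficients are at most $\alpha(n)$. Outside one null set, $X_{ij}\le x$ is equivalent to $Y_{ij}\le F^{(j)}(x)$ for all $x$. Hence each process for $X$ is the corresponding process for $Y$ composed with a fixed map. Composition is a contraction in the supremum norm, so we may work with the $Y_i$.

Let $\mathcal M$ be the space of finite signed measures on $(0,1]^p$, with the $\sigma$-field generated by the evaluations $\mu(t)=\mu((0,t])$, $t\in[0,1]^p$. Write $\|\mu\|_\infty=\sup_t|\mu(t)|$, and $\|\mu\|_1$ for the total variation. Put
$$\xi_i=\delta_{Y_i}-G,\qquad S(I)=\sum_{i\in I}\xi_i,\qquad S_n=S(0,n].$$
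A random variable is *determined by* $I$ if it is $\sigma(Y_i,\,i\in I)$-measurable. Intervals $I,I'$ are *$\ell$-separated* if $\min I'-\max I\ge\ell$.

A product of finite partitions of $(0,1]$ into left-open intervals defines a *grid projection* $\pi$, which moves the mass of each cell to its upper corner. Thus $(\pi\mu)(t)=\mu(\lfloor t\rfloor)$, where $\lfloor t\rfloor$ is the largest grid point below $t$. This formula also defines $\pi$ on functions. Grid projections are contractions for both norms. We write $\Pi_r$ for the projection on the regular grid of mesh $2^{-r}$.

Sections 3–5 contain the proof of Theorem 1, and (1) is assumed throughout them. Theorems 2 and 3 are proved in Section 6. The positive constants $C,c$ may change from line to line.

**3. Strong laws for block sums.** We begin with some known facts. Here $|\cdot|_2$ is the Euclidean norm.

LEMMA 1. (a) *If $U,V$ are real, bounded by 1 and determined by $\ell$-separated intervals, then $|\operatorname{Cov}(U,V)|\le4\alpha(\ell)$. Hence $E(\int f\,dS_n)^2\le Cn\sup|f|^2$.*

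(b) *Let $Z\in\mathbb R^d$ be determined by $[j+\ell,\infty)$, with $|Z|_2\le M$, and let $\mathcal F=\sigma(Y_i,\,i\le j)$. Then $E|E(Z|\mathcal F)-EZ|_2\le8M\alpha(\ell)$.*

(c) *The finite-dimensional distributions of $S_n/\sqrt n$ converge to those of $W$, together with their second moments.*

(d) *For each $q\ge1$ there is a positive measure $\gamma_0\ll G$, of mass at most $C$, such that $ES_q(A)^2\le q\gamma_0(A)$ for all Borel sets $A$.*

PROOF. Parts (a) and (c) are Theorems 17.2.1 and 18.5.4 of Ibragimov and Linnik (1971), with the Cramér–Wold device.

Part (b) is due, up to the constant, to Dehling and Philipp (1982). Its left side equals $E\langle\eta,Z\rangle-\langle E\eta,EZ\rangle$ for an $\mathcal F$-measurable unit vector $\eta$. By approximation, let $\eta$ and $Z$ take finitely many values $\eta_i$ and $z_j$. The expression is then $\sum c_{ij}\langle\eta_i,z_j\rangle$, where $c_{ij}=\operatorname{Cov}(1_{[\eta=\eta_i]},1_{[Z=z_j]})$. By (a), $|\sum c_{ij}s_it_j|\le4\alpha(\ell)$ for all signs $s_i,t_j$. Grothendieck's inequality, whose real constant is less than 2, gives the claim.

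For (d) we use the little Grothendieck theorem [Pisier (2012), Section 5]. It states that a bounded operator $u$ from $C(K)$, $K$ compact, to a Hilbert space satisfies $\|uf\|^2\le\frac\pi2\|u\|^2\int f^2d\gamma'$ for some probability measure $\gamma'$. By (a) it applies to $f\mapsto q^{-1/2}\int f\,dS_q\in L^2(P)$. The inequality extends to indicators, because continuous functions are dense in $L^2(\gamma'+G)$. Removing a $G$-null set from $A$ leaves $S_q(A)$ unchanged almost surely, so the singular part of $\gamma'$ can be dropped. □

LEMMA 2. (a) *Let $Z_1,\dots,Z_r\in\mathbb R^d$ be determined by successive $\ell$-separated intervals. Suppose that $|Z_b|_2\le M$, and that $\sum_bEZ_b(j)^2\le M^2$ for each coordinate $j$. Then*
$$E\max_j\Big|\sum_b\{Z_b(j)-EZ_b(j)\}\Big|\le CM\{\log(2d)+r\alpha(\ell)\}.$$

(b) *Let $Z_1,\dots,Z_r\ge0$ be determined by adjacent intervals of length $\ell$. Suppose that $EZ_b\le\mu$ and*
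$$P[Z_b>u]\le C_1e^{-u/C_1}+\eta\quad(u\ge0),$$
*where $\eta>0$ and $\eta^2\ge\alpha(\ell)$. Then, with $C$ depending only on $C_1$,*
$$P\Big[\sum_bZ_b>C(r\sqrt\mu+z)\Big]\le2e^{-z}+Cr\eta\quad(z\ge1).$$

PROOF. Since $(1+y)e^{-y}\le1$, any bounded adapted real variables $\zeta_b$ satisfy
$$E\exp\sum_b\{\zeta_b-E(e^{\zeta_b}-1\mid\mathcal F_{b-1})\}\le1.\tag{3}$$

(a) Let $M=1$ and $g_b(j,\pm)=e^{\pm Z_b(j)}-1$. By (3) and Jensen's inequality,
$$E\max_{j,\pm}\sum_b\{\pm Z_b(j)-E(g_b(j,\pm)\mid\mathcal F_{b-1})\}\le\log(2d).$$
The vector $g_b\in\mathbb R^{2d}$ has $|g_b|_2\le3$. By Lemma 1(b), replacing the conditional expectations by expectations costs at most $24r\alpha(\ell)$. Finally, $e^x-1\le x+x^2$ on $[-1,1]$ gives $\sum_bEg_b(j,\pm)\le\pm\sum_bEZ_b(j)+1$.

(b) We may assume $\eta<1$. Put $Z_b'=\min\{Z_b,C_1\log(1/\eta)\}$. Then
$$P[Z_b'\ne Z_b]\le(C_1+1)\eta,\qquad P[Z_b'>u]\le(C_1+1)e^{-u/C_1}.$$
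Let $\lambda=1/(4C_1)$ and $g_b=e^{\lambda Z_b'}-1$. We have $0\le g_b\le1/\eta$, and $Eg_b\le\lambda E[Z_b'e^{\lambda Z_b'}]\le C\sqrt\mu$ by the Cauchy–Schwarz inequality.

Treat odd and even $b$ separately. By (3), $\lambda\sum Z_b'\le z+\sum E(g_b|\mathcal F_{b-1})$ except with probability $e^{-z}$. By Lemma 1(b), $\sum|E(g_b|\mathcal F_{b-1})-Eg_b|\le1$ except with probability $8r\alpha(\ell)/\eta\le8r\eta$. □

Call a random function $\Gamma$ of intervals a *gauge* if it has the following properties:

- $\Gamma(I)$ is determined by $I$, and $0\le\Gamma(I)\le|I|$;
- $\Gamma$ is monotone under inclusion;
- $\Gamma(I\cup I')\le\Gamma(I)+\Gamma(I')$ for adjacent intervals.

No stationarity of $\Gamma$ is required.

LEMMA 3. *Let $\Gamma$ be a gauge and $x\ge1$ an integer, and suppose that $P[\Gamma(I)>x]\le\rho\le\frac12$. One can mark a random number $R$ of points of $I$ so that every subinterval $J$ containing $j$ marks has $\Gamma(J)\le3x(j+1)$, and so that for all $r\ge1$*
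$$P[\Gamma(I)>3rx]\le\sum_{i\ge r}P[R\ge i]\le2\rho^r+2|I|\alpha(x)/x.\tag{4}$$

PROOF. Let $I=(0,L]$ and $\tau_0=-x$. Let $\tau_{i+1}$ be the least multiple $t\le L$ of $x$ with $\Gamma(\tau_i+x,t]>x$, and stop when there is none. The marks $\tau_1,\dots,\tau_R$ cut $I$ into pieces. Each piece is the union of an interval with $\Gamma\le x$ and at most two intervals of length at most $x$. So $\Gamma\le3x$ on each piece. This proves the first assertion and the first inequality in (4).

Put $p_i=P[R\ge i]$ and $A_t=\{\Gamma(t+x,L]>x\}$. By monotonicity, $p_1\le\rho$ and $P[A_t]\le\rho$. Therefore
$$p_{i+1}\le\sum_tP[\tau_i=t,\,A_t]\le\rho p_i+e_i,\qquad e_i=\sum_t\operatorname{Cov}(1_{[\tau_i=t]},1_{A_t})_+.$$
For fixed $t$ the events $\{\tau_i=t\}$ are disjoint and determined by $(0,t]$. Taking the union of those with positive covariance shows that their total contribution is at most $\alpha(x)$. Thus $\sum_ie_i\le L\alpha(x)/x$. Now sum $p_i\le\rho^i+\sum_{j<i}\rho^{i-1-j}e_j$ over $i\ge r$. □

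Call a measurable seminorm $\|\cdot\|$ on $\mathcal M$ *admissible* if
$$\|\xi_i\|\le1,\qquad E\|S_n\|\le C_0\sqrt n\quad(n\ge1).$$
We fix one for the rest of this section, and constants may depend on $C_0$. For $l$ a power of two, let $\mathcal D_l$ be the family of dyadic intervals $((b-1)l,bl]$. Define
$$\Delta(I)=\max_{J\subset I}\|S(J)\|,\qquad V(I)=\max_l\Big(\sum_{J\in\mathcal D_l}\Delta(J\cap I)^2\Big)^{1/2}.$$
Both are gauges, the second by Minkowski's inequality. For dyadic $I$, put
$$\Psi_H(I)=\max_{l\le|I|}\ \sum_{J\in\mathcal D_l,\,J\subset I}\Delta(J)^2\,1_{[\Delta(J)>H\sqrt l]}.$$
Then $\Psi_H(I)\le V(I)^2\le H^2|I|+\Psi_H(I)$.

LEMMA 4. (a) *$P[\Delta(0,n]>y]\le C\sqrt n/y$ for all $y>0$.*

(b) *There are numbers $\psi(H)>0$, tending to 0 as $H\to\infty$, such that $E\Psi_H(I)\le\psi(H)|I|$ for all dyadic $I$ and all large $H$. In particular, $EV(I)^2\le C|I|$.*

PROOF. (a) This is an Ottaviani argument, as in Bücher (2015). We may assume that $x=\lfloor y/8\rfloor\ge(2C_0+1)\sqrt n$. Let $\tau$ be the first multiple $t\le n$ of $x$ with $\|S_t\|>3x$. If there is none, then $\Delta(0,n]\le8x$. On the event $\{\tau=t,\ \|S(t+x,n]\|\le x\}$ we have $\|S_n\|>x$. Hence
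$$C_0\sqrt n/x\ge P[\|S_n\|>x]\ge\tfrac12P[\tau\text{ exists}]-n\alpha(x)/x.$$
Since $n\alpha(x)/x\le Cn/x^2\le C\sqrt n/x$, the claim follows.

(b) Let $I=(0,n]$ and $\theta_l=\max\{H,(n/l)^{1/8}\}$. Define $\Psi'$ like $\Psi_H(I)$, but with threshold $\theta_l\sqrt l$.

Suppose that $J\in\mathcal D_l$ contributes to $\Psi'$. Then $H\sqrt l<\Delta(J)\le l$, so $\Delta(J)>H^2$. Thus $12x<\Delta(J)\le24x$ for a power of two $x\ge H^2/24$. It follows that $l\le L_x$, where $L_x$ is the largest power of two $l\le n$ with $\theta_l\sqrt l\le24x$. The ratio $w_x=L_x/x^2$ satisfies
$$w_x\le C\min\{H^{-2},\ (x^2/n)^{1/3},\ n/x^2\}.$$
Summing over powers of two gives $\sum_xw_x\le C/H$.

Apply Lemma 3 to $\Delta$ on each member of $\mathcal D_{L_x}$ in $I$. By (a) we can take $\rho=C\sqrt{w_x}$, which is at most $\frac12$ for large $H$. An interval with $\Delta(J)>12x$ contains at least four marks. So each member contains at most $(R-3)_+$ disjoint such intervals, whatever their length. By (4),
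$$E(R-3)_+\le Cw_x^2+2L_x\alpha(x)/x.$$
Consequently
$$E\Psi'\le C\sum_xx^2\frac n{L_x}\Big(w_x^2+\frac{L_x\alpha(x)}x\Big)\le Cn\Big(\frac1H+\sum_{x\ge H^2/24}x\alpha(x)\Big)=:n\psi_1(H).$$
Here $x$ runs over powers of two, so $\psi_1(H)\to0$. Applied to an interval of length $l$, this bound also gives
$$E[\Delta(0,l]^2;\ \Delta(0,l]>H\sqrt l]\le l\psi_1(H).$$

It remains to consider, for each $l$, the average over the $K=n/l$ intervals $J$ of
$$l^{-1}\Delta(J)^2\,1_{[H\sqrt l<\Delta(J)\le\theta_l\sqrt l]}.$$
These variables vanish unless $K>H^8$, and then they are bounded by $K^{1/4}$. Their average has mean at most $\psi_1(H)$. By Lemma 1(a), its standard deviation is at most $CK^{-1/4}$. Summing these deviations over powers of two $K>H^8$ shows that the expected maximum over $l$ is at most $\psi_1(H)+CH^{-2}$. Take $\psi(H)=2\psi_1(H)+CH^{-2}$. □

From here to the end of Section 5 we also assume (2). Put $N=2^m$ and
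$$v_m=m^{-2}+\sum_{s\ge0}2^s\alpha(2^s)\,2^{-|s-m/2|}.$$
Then $\sum v_m<\infty$, and for all integers $x\ge1$
$$x\alpha(x)\le4v_m\max\{x/\sqrt N,\ \sqrt N/x\}.\tag{5}$$
For large $m$, let $\kappa=\kappa(m)$ be the largest power of two not exceeding $\min\{\kappa_m,(\log v_m)^2\}$, and put $L=N/\kappa$. Then $\kappa\to\infty$ and $\kappa\le4(\log m)^2$. Moreover,
$$\sum_me^{-c\kappa}<\infty\quad(c>0),\qquad\sum_m(\kappa^3v_m)^2<\infty.\tag{6}$$
Note that $l(n)\le L$ for $N/2<n\le N$.

LEMMA 5. *For each $\varepsilon>0$ there is $\delta>0$ such that almost surely, for all large $m$, the following holds. If $l\le L$ is a power of two and $\mathcal J$ consists of at most $\delta N/l$ members of $\mathcal D_l$ in $(0,N]$, then*
$$\sum_{J\in\mathcal J}\Delta(J)^2\le49\varepsilon^2N.$$

PROOF. Let $m$ be large. We proceed in four steps.

(i) Let $J$ be dyadic with $N/\kappa^2\le|J|\le N$. By Lemma 4(b), $P[V(J)>x]\le\frac12$ for $x=\lceil C\sqrt{|J|}\rceil$. From (4) and (5),
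$$P[V(J)>u\sqrt{|J|}]\le C_1e^{-u/C_1}+C\kappa v_m\quad(u\ge0).$$
Also $\alpha(|J|)^{1/2}\le C\kappa N^{-1/2}\le\kappa v_m$, as Lemma 2(b) requires.

(ii) Let $I\in\mathcal D_L$, and let $r\le\kappa$ be a power of two. Split $I$ into $r$ equal intervals and use the subadditivity of $V$. Lemma 2(b), with $z=r$, and step (i) give
$$P[V(I)^2>CrL]\le2e^{-r}+C\kappa^2v_m.$$
Choosing $r$ according to $u$, we obtain
$$P[V(I)^2>uL]\le C_2e^{-u/C_2}+\eta\quad(u\ge0),\qquad\eta=2e^{-\kappa}+C\kappa^2v_m.$$

(iii) Let $I_1,\dots,I_\kappa$ be the members of $\mathcal D_L$ in $(0,N]$. The variables $\Psi_H(I_b)/L$ have mean at most $\psi(H)$ and obey the tail bound in (ii). Lemma 2(b), with $z=\kappa\sqrt{\psi(H)}$, gives
$$P\Big[\sum_b\Psi_H(I_b)>C\sqrt{\psi(H)}\,N\Big]\le\rho_m:=2e^{-\kappa\sqrt{\psi(H)}}+C\kappa\eta,$$
with $C$ independent of $H$. By (6), $\sum\rho_m^2<\infty$. Fix $H$ with $C\sqrt{\psi(H)}\le\varepsilon^2/2$, and put $\delta=\varepsilon^2/(2H^2)$.

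(iv) The numbers $\rho_m$ need not be summable, so we apply Lemma 3 once more. Define
$$\Phi(I)=\max_{l,\mathcal J}\Big(\sum_{J\in\mathcal J}\Delta(J\cap I)^2\Big)^{1/2},$$
where $l$ and $\mathcal J$ range as in the statement. This is a gauge, and
$$\Phi(0,N]^2\le H^2\delta N+\sum_b\Psi_H(I_b).$$
Hence $P[\Phi(0,N]>x]\le\rho_m$ for $x=\lceil\varepsilon\sqrt N\rceil$. By (4) with $r=2$, and by (5),
$$P[\Phi(0,N]>6x]\le2\rho_m^2+C_\varepsilon v_m.$$
This is summable, and the Borel–Cantelli lemma completes the proof. □

We now pass to overlapping blocks of arbitrary length. Write $U_{j,l}=l^{-1/2}S(j,j+l]$.

LEMMA 6. *Almost surely,*
$$\max\{\|S(J)\|:\ J\subset(0,N],\ |J|\le L\}=o(\sqrt N),\tag{7}$$
$$\limsup_m\ \max_{l\le L}\ \frac1N\sum_{j=0}^{N-l}\|U_{j,l}\|^2\le C,\tag{8}$$
$$\lim_{M\to\infty}\limsup_m\ \max_{l\le L}\ \frac1N\sum_{j=0}^{N-l}\|U_{j,l}\|^2\,1_{[\|U_{j,l}\|>M]}=0.\tag{9}$$

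PROOF. We use Lemma 5 for all rational $\varepsilon$. Since $\delta\kappa\ge1$ eventually, a single member of $\mathcal D_L$ is an allowed family. This gives (7).

Next take $\varepsilon=1$ and divide the members of $\mathcal D_l$ in $(0,N]$ into a bounded number of allowed families. This shows that eventually, for all powers of two $l\le L$,
$$\sum_{J\in\mathcal D_l,\,J\subset(0,N]}\Delta(J)^2\le CN.\tag{10}$$

For general $l\le L$, choose the power of two $l'\in[l,2l)$. Each block $(j,j+l]$ meets some $J\in\mathcal D_{l'}$ with $\|S(j,j+l]\|\le2\Delta(J)$, and each $J$ meets at most $4l$ blocks. So the sum in (9) is at most
$$16\sum_J\Delta(J)^2\,1_{[2\Delta(J)>M\sqrt l]}.$$
With $M=0$, (10) gives (8). By (10), the last sum has at most $CN/(M^2l')$ nonzero terms. For $M$ large they form an allowed family in Lemma 5, which gives (9). □

Let $U^*=l^{-1/2}S(B_1^*)$ denote a normalized resampled block.

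LEMMA 7. *Let $f:\mathcal M\to\mathbb R$ be measurable, bounded and Lipschitz for $\|\cdot\|$. Almost surely,*
$$\max_{N/2<n\le N}\ \max_{l\le L}\ |E^*f(U^*)-Ef(S_l/\sqrt l)|\to0.$$

PROOF. Normalize $f$ to have bound and Lipschitz constant at most 1. Put
$$A(n',l)=N^{-1}\sum_{0\le j<n'}\{f(U_{j,l})-Ef(U_{j,l})\}.$$
It suffices to show that $A(n',l)\to0$ uniformly in $l\le L$ and $n'\le N-l+1$.

Fix $d\ge1$. Call $l$ regular if all its binary digits after the leading $d$ vanish. There are at most $2^d$ regular values between two successive powers of two. We first consider regular $l$, and $n'\le N$ a multiple of $2^{-d}N$.

If $l\le\sqrt N$, Lemma 1(a) and Chebyshev's inequality give $P[|A|>\varepsilon]\le C\varepsilon^{-2}l/N$.

If $l>\sqrt N$, cut the sum into runs of at most $l$ consecutive terms, and sort the runs by their index modulo 3. Runs in one class are bounded by $2l$ and determined by $l$-separated intervals. Subtract their conditional means. Azuma's inequality and Lemma 1(b) give
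$$P[|A|>\varepsilon]\le6\exp(-c\varepsilon^2N/l)+C\alpha(l)/\varepsilon.$$

The sum of these bounds over the pairs $(n',l)$ considered is at most $C_{d,\varepsilon}(N^{-1/2}+e^{-c\varepsilon^2\kappa})$. By (6), almost surely $A\to0$ uniformly over these pairs.

For general $l$, choose a regular $l'\le l$ with $l-l'\le2^{1-d}l$. If $l'<l$, then
$$\|U_{j,l}-U_{j,l'}\|\le2^{(1-d)/2}\big(\|U_{j,l'}\|+\|U_{j+l',\,l-l'}\|\big).$$
By (8) and admissibility, replacing $l$ by $l'$ eventually changes $A$ by at most $C2^{-d/2}$. Rounding $n'$ then changes it by at most $2^{1-d}$. Let $d\to\infty$. □

**4. Convergence of the finite-dimensional distributions.** In this section and the next, limits in $n$ are taken along an arbitrary sequence $l=l'(n)$ as in Theorem 1. The null sets come from Lemmas 6 and 7, so they do not depend on this sequence. Put
$$U_i^*=l^{-1/2}S(B_i^*),\qquad T_n^*=k^{-1/2}\sum_{i=1}^k(U_i^*-E^*U_i^*).$$

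LEMMA 8. *Almost surely, $d_2(\Pi_rT_n^*,\Pi_rW)\to0$ for every $r$.*

PROOF. By Lemma 1(a), the seminorm $\|\Pi_r\mu\|_\infty$ is admissible. Apply Lemma 7 to a countable family of bounded Lipschitz functions that determines weak convergence on the finite-dimensional range of $\Pi_r$. With Lemma 1(c), this shows that $\Pi_rU^*$ converges in law to $\Pi_rW$. By (9), the squared norms are uniformly integrable.

Let $d_2'$ be the Mallows metric for the Euclidean norm of the grid values. We use two facts from Bickel and Freedman (1981), Section 8. Weak convergence and uniform square integrability imply convergence in $d_2'$. Also, for centered laws, passing to normalized sums of $k$ independent copies does not increase $d_2'$.

The first fact gives $E^*\Pi_rU^*\to0$ and $d_2'(\Pi_r(U^*-E^*U^*),\Pi_rW)\to0$. The Gaussian law is unchanged by normalized summation, so the second fact gives $d_2'(\Pi_rT_n^*,\Pi_rW)\to0$. Finally, $d_2\le d_2'$. □

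**5. Tightness of the bootstrapped empirical process.** In the supremum norm, second moments of independent centered summands do not control the second moment of their sum. We therefore introduce a stronger norm. For integers $h\ge0$, put
$$K_h(\mu)=\sup_r\ \inf_{\nu\in\mathcal M}\{\|\Pi_r\mu-\nu\|_\infty+2^{-h}\|\nu\|_1\},\qquad\|\mu\|_*=c_0\sum_{h\ge0}(h+1)^2K_h(\mu).$$
The infimum is nondecreasing in $r$ and may be restricted to measures on the grid. Hence $K_h$ is a measurable norm. It is nonincreasing in $h$, and
$$K_0(\mu)=\|\mu\|_\infty,\qquad K_h(\Pi_r\mu)\le K_h(\mu),\qquad K_h(\mu+\nu)\le\|\mu\|_\infty+2^{-h}\|\nu\|_1.\tag{11}$$
We choose $c_0>0$ so that $\|\mu\|_*\le\frac12\|\mu\|_1$. Then $\|\xi_i\|_*\le1$.

LEMMA 9. *For $\mu_1,\dots,\mu_k\in\mathcal M$ and independent symmetric signs $\sigma_i$,*
$$E\Big\|\sum_i\sigma_i\mu_i\Big\|_\infty^2\le C\sum_i\|\mu_i\|_*^2.$$

PROOF. Since $\|\Pi_r\mu\|_\infty\uparrow\|\mu\|_\infty$, we may assume that all measures live on one grid.

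Suppose first that $\sum\|\nu_i\|_\infty^2\le s^2$ and $\sum\|\nu_i\|_1^2\le M^2s^2$, with $M\ge2$. The sub-Gaussian metric of the process $\sum\sigma_i\nu_i(t)$ has diameter at most $2s$. Its square at $(t,t')$ is at most $\lambda((0,t]\,\triangle\,(0,t'])$, where $\lambda=\sum\|\nu_i\|_1|\nu_i|$ has mass at most $M^2s^2$.

Group the values of each coordinate according to the marginal distribution function of $\lambda$, in steps of $\varepsilon^2s^2/p$. This covers the index set by at most $(1+pM^2/\varepsilon^2)^p$ sets of diameter at most $\varepsilon s$. Dudley's entropy bound [van der Vaart and Wellner (1996), Section 2.2] gives
$$\Big(E\Big\|\sum\sigma_i\nu_i\Big\|_\infty^2\Big)^{1/2}\le Cs\sqrt{\log M}.\tag{12}$$

Now put $\nu_{i,0}=0$, and for $h\ge1$ choose $\nu_{i,h}$ with
$$\|\mu_i-\nu_{i,h}\|_\infty+2^{-h}\|\nu_{i,h}\|_1\le2K_h(\mu_i).$$
Then $\mu_i=\sum_h(\nu_{i,h+1}-\nu_{i,h})$. The $h$th term has supremum norm at most $4K_h(\mu_i)$ and total variation at most $2^{h+1}\cdot4K_h(\mu_i)$. By (12), the $L^2$-norm to be estimated is at most
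$$C\sum_h\sqrt{h+1}\Big(\sum_iK_h(\mu_i)^2\Big)^{1/2}\le C\sum_h(h+1)^{-3/2}\Big(\sum_i\|\mu_i\|_*^2\Big)^{1/2}.\qquad\square$$

Our next aim is to show that $\|\cdot\|_*$ is admissible. Put $a=p+4$.

LEMMA 10. *For all $n\ge1$ and $h\ge0$ there are a nonrandom grid projection $P_h$, depending on $n$ and having $2^{ahp}$ cells, and a decomposition $S_n=\Sigma_h+D_h$ such that*
$$E\|(\mathrm{id}-P_h)\Sigma_h\|_\infty\le C2^{-h/3}\sqrt n,\qquad E\|D_h\|_1\le C2^{(p+2)h}\sqrt n.$$
*For fixed $h$, moreover, $E\|D_h\|_\infty=o(\sqrt n)$.*

PROOF. Let $q=\lceil\sqrt n\rceil$, and put $\zeta_b=S((b-1)q,bq]$ for $1\le b\le\lfloor n/q\rfloor$. There are at most $q$ such sums. The positive measure $\bar\zeta_b=\zeta_b+2qG$ dominates $|\zeta_b|$ and has mass $2q$. Also $\frac12\le\|\zeta_b\|_\infty\le q$, the lower bound because the marginals of $\zeta_b$ have jumps of size at least 1. Define
$$\zeta_b^{(u)}=\zeta_b1_{[\|\zeta_b\|_\infty\le2^{-u}q]},\qquad\Sigma_u=\sum_b(\zeta_b^{(u)}-E\zeta_b^{(u)}),\qquad D_h=S_n-\Sigma_h.$$
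Note that $\Sigma_u=0$ for large $u$.

(i) *The term $D_h$.* If $|I|\le q$ and $p2^{-r}\le\delta/2$, monotonicity of distribution functions gives
$$\|S(I)\|_\infty\le\|\Pi_rS(I)\|_\infty+q\delta/2.\tag{13}$$
Chebyshev's inequality at the grid points yields
$$P[\|\zeta_1\|_\infty>\delta q]\le C\delta^{-p-2}/q\quad(0<\delta\le1).\tag{14}$$
By Lemma 1(c), $S_q(t)^2/q$ is uniformly integrable for each $t$. So for fixed $\delta$ the probability in (14) is $o(1/q)$.

The measure $D_h$ consists of the final incomplete block and the centered sum of the discarded $\zeta_b$. The former has total variation at most $2q$, and expected supremum norm $o(q)$ by (13). The latter has expected total variation at most $4q^2P[\|\zeta_1\|_\infty>2^{-h}q]$. Both claims about $D_h$ follow.

(ii) *The grids.* Put
$$A_{u,b}=\{2^{-u-1}q<\|\zeta_b\|_\infty\le2^{-u}q\},\qquad\lambda_u=E[\bar\zeta_11_{A_{u,1}}].$$
Then $\lambda_u\ll G$, and by (14) its mass is at most $C2^{(p+2)u}$. With $\gamma_0$ from Lemma 1(d), the measure
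$$\gamma=G+\gamma_0+\sum_{u\ge0}2^{-(p+3)u}\lambda_u$$
has mass at most $C$. Its marginal distribution functions are continuous and strictly increasing.

In each coordinate, define the intervals of level $j$ by cutting $(0,1]$ into $2^j$ intervals of equal marginal $\gamma$-mass. These partitions are nested. For $\mathbf j=(j_1,\dots,j_p)$, let $\mathcal R_{\mathbf j}$ be the product partition. Its cells satisfy $\gamma(R)\le C2^{-\max j_i}$. Let $P_u$ be the projection for $\mathbf j=(au,\dots,au)$. By telescoping,
$$(\mathrm{id}-P_h)\Sigma_h=\sum_{u\ge h}\big\{(\mathrm{id}-P_u)(\Sigma_u-\Sigma_{u+1})+(P_{u+1}-P_u)\Sigma_{u+1}\big\}.\tag{15}$$
We estimate both terms by Lemma 2(a), treating odd and even $b$ separately. In each application $M=C2^{-u/2}q$, $\log(2d)\le C(u+1)$ and $r\alpha(\ell)\le q\alpha(q)\le C$.

(iii) *The first term in (15).* Fix a coordinate, and let $R$ run over the slabs formed by its intervals of level $au$. Put $Z_b(R)=\bar\zeta_b(R)1_{A_{u,b}}$. Then
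$$0\le Z_b(R)\le C2^{-u}q,\qquad\sum_RZ_b(R)\le2q,$$
so that $|Z_b|_2\le C2^{-u/2}q$. Furthermore,
$$\sum_bEZ_b(R)\le q\lambda_u(R)\le q2^{(p+3)u}\gamma(R)\le C2^{-u}q,$$
and hence $\sum_bEZ_b(R)^2\le C2^{-2u}q^2$. Lemma 2(a) gives
$$E\max_R\sum_b\{Z_b(R)+EZ_b(R)\}\le C(u+1)2^{-u/2}q.$$
The sum on the left bounds $|\Sigma_u-\Sigma_{u+1}|(R)$. The set $(0,t]\setminus(0,\lfloor t\rfloor]$ is covered by one slab in each direction. So the first term in (15) has expected supremum norm at most $C(u+1)2^{-u/2}q$.

(iv) *The second term in (15).* Use the binary decomposition of an initial segment in each coordinate. It shows that $(P_{u+1}-P_u)\mu(t)$ is a sum of values $\mu(R)$, with at most one cell $R$ from each $\mathcal R_{\mathbf j}$ such that $au<\max j_i\le a(u+1)$. There are at most $C(u+1)^p$ such partitions.

Fix one, and put $Z_b(R)=\zeta_b^{(u+1)}(R)$. Then $|Z_b(R)|\le2^{p-u}q$ and $\sum_R|Z_b(R)|\le2q$, so again $|Z_b|_2\le C2^{-u/2}q$. By Lemma 1(d),
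$$\sum_bEZ_b(R)^2\le q^2\gamma_0(R)\le C2^{-u}q^2.$$
By Lemma 2(a), the second term has expected supremum norm at most $C(u+1)^{p+1}2^{-u/2}q$. Summation over $u\ge h$ finishes the proof. □

LEMMA 11. *The norm $\|\cdot\|_*$ is admissible, and*
$$\lim_{r\to\infty}\limsup_n\ n^{-1/2}E\|(\mathrm{id}-\Pi_r)S_n\|_*=0.\tag{16}$$
*Moreover, $W_n\Rightarrow W$ for a tight version of $W$, and $E\|W-\Pi_rW\|_\infty^2\to0$.*

PROOF. Write
$$S_n=(\mathrm{id}-P_h)\Sigma_h+\{P_hS_n+(\mathrm{id}-P_h)D_h\}.$$
By Lemmas 1(a) and 10, the measure in braces has expected total variation at most $C2^{ahp}\sqrt n$. Use (11) with $h=\lfloor j/(ap+1)\rfloor$ to obtain
$$EK_j(S_n)\le C2^{-cj}\sqrt n.\tag{17}$$
This proves admissibility.

Lemma 10 also gives
$$\limsup_nn^{-1/2}E\|(\mathrm{id}-P_h)S_n\|_\infty\le C2^{-h/3}.$$
Let $t_r$ be the point of the regular grid below $t$. Classify the points $t$ by the pair of $P_h$-grid points below $t$ and below $t_r$, and choose one representative in each class. The number of classes is bounded in terms of $h$ alone, and
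$$\|(\mathrm{id}-\Pi_r)S_n\|_\infty\le4\|(\mathrm{id}-P_h)S_n\|_\infty+\max_{\text{representatives}}|S_n(t)-S_n(t_r)|.$$
Since $G((0,t]\setminus(0,t_r])\le p2^{-r}$,
$$n^{-1}E|S_n(t)-S_n(t_r)|^2\le p2^{-r}+2\sum_{i\ge1}\min\{\alpha(i),p2^{-r}\}.\tag{18}$$
The right side tends to 0 as $r\to\infty$. Letting $n$, $r$ and $h$ tend to infinity in this order proves (16) for the supremum norm. By (11) and (17), dominated convergence in the series defining $\|\cdot\|_*$ then proves (16) itself.

By Lemma 1(c) and the finite approximation criterion, $W_n$ converges weakly to a tight Gaussian process [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. Such a process has paths that are uniformly continuous for its $L^2$-semimetric (their Example 1.5.10). By (18), $\|W-\Pi_rW\|_\infty\to0$ almost surely. Fernique's theorem and dominated convergence give convergence in $L^2$. □

LEMMA 12. *Almost surely,*
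$$\lim_{r\to\infty}\limsup_nE^*\|(\mathrm{id}-\Pi_r)T_n^*\|_\infty^2=0.$$

PROOF. Symmetrization and Lemma 9 bound the expectation by $CE^*\|(\mathrm{id}-\Pi_r)U^*\|_*^2$. For integers $M\ge1$, put
$$f_{r,M}(\mu)=\min\{\|(\mathrm{id}-\Pi_r)\mu\|_*,\,2M\}.$$
Since $\|(\mathrm{id}-\Pi_r)\mu\|_*\le2\|\mu\|_*$, this function is bounded and Lipschitz, and
$$E^*\|(\mathrm{id}-\Pi_r)U^*\|_*^2\le2M\,E^*f_{r,M}(U^*)+4E^*[\|U^*\|_*^2;\ \|U^*\|_*>M].$$
By Lemma 11, the results of Section 3 apply to $\|\cdot\|_*$. By Lemma 7 and (16), the first term vanishes when $n\to\infty$ and then $r\to\infty$. By (9), the upper limit in $n$ of the second term tends to 0 as $M\to\infty$. □

PROOF OF THEOREM 1. We have
$$d_2(T_n^*,W)\le\big(E^*\|(\mathrm{id}-\Pi_r)T_n^*\|_\infty^2\big)^{1/2}+d_2(\Pi_rT_n^*,\Pi_rW)+\big(E\|W-\Pi_rW\|_\infty^2\big)^{1/2}.$$
Lemmas 8, 11 and 12 give $d_2(T_n^*,W)\to0$. Finally,
$$W^*_{n,l}=(kl/n)^{1/2}T_n^*+n^{-1/2}\{S(B^*_{k+1})-E^*S(B^*_{k+1})\}.$$
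Here $kl/n\to1$, and by (7) the last term tends to 0 uniformly over all resamples. □

PROOF OF COROLLARY 1. Let $\Delta_0$ be the maximum of $\|S(J)\|_\infty$ over $J\subset(0,n]$ with $|J|\le l$. By (7), $\Delta_0=o(\sqrt n)$. We have
$$n(E^*F^*_{n,l}-F_n)=kE^*S(B_1^*)+E^*S(B^*_{k+1})-S_n$$
and
$$(n-l+1)E^*S(B_1^*)=\sum_{i=0}^{l-1}(S_{n-i}-S_i).$$
The last sum is within $2l\Delta_0$ of $lS_n$. Also $|kl-(n-l+1)|\le l$ and $\|S_n\|_\infty\le(k+1)\Delta_0$. Hence $n\|E^*F^*_{n,l}-F_n\|_\infty\le C\Delta_0=o(\sqrt n)$. □

**6. Necessity of the conditions.** In both remaining proofs we find, infinitely often, about $l$ blocks whose sums are of order $\sqrt n$. A resample contains one of them with probability bounded away from zero. The following form of a classical necessary condition shows that this rules out a normal limit.

LEMMA 13. *Let $\zeta_{n,1},\dots,\zeta_{n,k}$ be i.i.d. and real, with $k=k(n)\to\infty$, and let $\zeta_n'$ be independent of them. If $\sum_i\zeta_{n,i}+\zeta_n'$ converges in law to a normal distribution, possibly degenerate, then*
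$$kP[|\zeta_{n,1}-\zeta_{n,2}|\ge\varepsilon]\to0\quad\text{for each }\varepsilon>0.$$

PROOF. Let $\phi_n$ be the characteristic function of $D_n=\zeta_{n,1}-\zeta_{n,2}$, and $\chi_n$ that of the symmetrization of $\zeta_n'$. Both take values in $[0,1]$, and $\phi_n^k\chi_n$ converges to a normal characteristic function. Hence both factors correspond to tight sequences of laws. By Cramér's decomposition theorem, every subsequence has a further one along which $\phi_n^k(u)\to e^{-su^2}$ locally uniformly, for some $s\ge0$. Along it $k(1-\phi_n(u))\to su^2$ locally uniformly, and so
$$2kE(1-\cos uD_n)^2=4k(1-\phi_n(u))-k(1-\phi_n(2u))\to0.$$
Integrate over $u\in[0,1]$, and use $\inf_{|y|\ge\varepsilon}\int_0^1(1-\cos uy)^2du>0$. □

PROOF OF THEOREM 2. In this proof $S$ denotes the real sums evaluated at the given point $t$, and $\Delta$ refers to the admissible seminorm $|\mu(t)|$. Let $n=n_m$ attain the minimum defining $\kappa_m$, and put $l=l(n)$.

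Suppose first that $\kappa_m\le K$ along a subsequence. There
$$|W^*_{n,l}(t)|\le2(K+1)\Delta(0,n]/\sqrt n.$$
By Lemma 4(a) and Fatou's lemma, the right side is almost surely bounded along a further random subsequence. Laws with a common bounded support cannot converge to a nondegenerate normal law.

Now suppose that $\kappa_m\to\infty$ and $\sum e^{-c\kappa_m}=\infty$ for some $c>0$. We restrict $m$ to indices with $\kappa_m\le m$ in one residue class modulo 3, chosen so that the series still diverges.

Put $3\pi_0=P[W(t)\ge1]>0$. By Lemma 4(a), choose $M$ with $P[\Delta(0,\ell]>M\sqrt\ell]\le\pi_0$ for all $\ell$. Choose $\theta\in(0,1)$ with $3\theta\log(1/\pi_0)\le c$, and put
$$\varepsilon=\sqrt\theta/8,\qquad r=\lfloor\theta\kappa_m\rfloor,\qquad\ell=\lfloor l/r\rfloor,\qquad g=\lfloor\sqrt\ell/2\rfloor.$$
Call an interval of length $\ell$ *rising* if the interval $J$ of its first $\ell-g$ points satisfies $S(J)\ge\sqrt\ell$ and $\Delta(J)\le M\sqrt\ell$. By Lemma 1(c), this has probability at least $\pi_0$ for large $m$.

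Let $A_m$ be the event that both of the following hold:

1. The $3r$ adjacent intervals of length $\ell$ following $n_0=\lceil3n/4\rceil$ are all rising.
2. At least $n/16$ indices $j\in(n/2,5n/8]$ satisfy $|S(j,j+l]|\le\varepsilon\sqrt n$.

The second event has probability tending to 1, by the Chebyshev and Markov inequalities, because $l/n\to0$. The $3r+1$ events involved are determined by $g$-separated intervals. Since $\ell\ge n/(2m^2)$ for large $m$,
$$P[A_m]\ge\tfrac12\pi_0^{3r}-3r\alpha(g)\ge\tfrac12e^{-c\kappa_m}-Cm^22^{-m/2}.$$
Thus $\sum P[A_m]=\infty$.

The event $A_m$ is determined by $(2^{m-2},2^m]$, and the earlier events of our residue class by $(0,2^{m-3}]$. Therefore
$$P\Big[\bigcap_{m\ge m_0}A_m^c\Big]\le\prod_{m\ge m_0}(1-P[A_m])+\sum_{m\ge m_0}\alpha(2^{m-3}).$$
The product is zero and the sum tends to 0 as $m_0\to\infty$. So almost surely $A_m$ occurs infinitely often.

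On $A_m$, each block $(j,j+l]$ with $n_0\le j<n_0+l$ consists of at least $r-1$ whole rising intervals and parts of at most two others. Since $r^2\ell\sim\theta n$, for large $m$ its sum is at least
$$(r-1)\sqrt\ell/2-2(M+1)\sqrt\ell\ge r\sqrt\ell/3\ge2\varepsilon\sqrt n.$$
Together with the second part of $A_m$, this gives
$$kP^*[S(B_1^*)-S(B_2^*)\ge\varepsilon\sqrt n]\ge\frac{kl}{16n}\ge\frac1{32}.$$
By Lemma 13, the conditional law of $W^*_{n,l}(t)$ has no normal limit. □

PROOF OF THEOREM 3. Decreasing $a$ if necessary, we may assume $a\le1$ and $a(n)\to0$. Put $d_s=a(2^{s+1})-a(2^{s+2})$. Let $R_j$, $j\in\mathbb Z$, be i.i.d. with
$$P[R=2^s]=2^{-s-3}d_s\quad(s\ge0),$$
and $R=0$ otherwise. Then $ER\le\frac18$. On the other hand $ER^2=\infty$, since $\sum_s2^{s+1}d_s\ge\sum_u2^ua(2^{u+1})=\infty$.

Define the upper envelope of random tents,
$$h_i=\max_{j\le i}\ \big(\min\{i-j,\ j+2R_j-i\}\big)_+.$$
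This sequence is stationary, finite and integer valued. It satisfies $|h_i-h_{i-1}|\le1$ and $P[h_i>0]\le2ER\le\frac14$. With independent symmetric signs $\sigma_i$, put
$$X_i=h_i-h_{i-1}+\sigma_i1_{[h_i=h_{i-1}]}\in\{-1,1\}.$$

The variables $X_i$, $i\le0$, depend only on $(R_j,\sigma_j)_{j\le0}$. Deleting the tents with $j\le0$ leaves $(X_i)_{i\ge n}$ unchanged unless $j+2R_j\ge n$ for some $j\le0$. Hence
$$\alpha(n)\le\sum_{u\ge n}P[2R\ge u]\le E[2R;\ 2R\ge n]=\tfrac14\sum_{s:\,2^{s+1}\ge n}d_s\le a(n).$$

Next,
$$\sum_{i=1}^nX_i=h_n-h_0+\sum_{i=1}^n\sigma_i1_{[h_i=h_{i-1}]}.$$
Conditioning on the $R_j$ and using the ergodic theorem, we see that $n^{-1/2}\sum X_i$ converges to a centered normal law with variance $P[h_1=h_0]\ge\frac12$. The process $W_n$ equals $-\frac12n^{-1/2}\sum X_i$ on $[-1,1)$ and vanishes elsewhere. So it converges weakly to a nonzero Gaussian process.

Since $ER^2=\infty$, the nonincreasing terms $P[R\ge3\sqrt j]$ have an infinite sum. The set $\{j\ge1:h_j=0\}$ almost surely has positive density, so by partial summation the sum over this set is infinite too. As $h_j$ depends only on the $R_i$ with $i<j$, Lévy's conditional Borel–Cantelli lemma shows that almost surely
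$$h_j=0\quad\text{and}\quad R_j\ge3\sqrt j\qquad\text{for infinitely many }j.$$

For such a $j$, take $n=2j$ and $l=\lfloor\sqrt n\rfloor$. Then $2l\le R_j$, and $h_{j+i}=i$ for $0\le i\le2l$. Hence $X_{j+1}=\dots=X_{j+2l}=1$. If $j$ is large, at least $l$ blocks of the sample therefore have mean 1.

All block means are at least $-1$, and their average tends to 0 almost surely by the ergodic theorem. By Markov's inequality, eventually at least a quarter of them are at most $\frac12$. Thus, along the chosen subsequence,
$$kP^*\Big[\sum_{i\in B_1^*}X_i-\sum_{i\in B_2^*}X_i\ge l/2\Big]\ge\frac{kl}{4n}\to\frac14.$$
Since $l\sim\sqrt n$ and $1_{[X_i\le0]}=(1-X_i)/2$, Lemma 13 excludes a normal limit for $W^*_{n,l}(0)$. □
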